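# A SHORT PROOF OF THE SUFFICIENT OPTIMALITY CONDITIONS FOR SECOND ORDER POLYHEDRAL DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of Mahmudov's sufficient conditions for the Bolza problem with a second order polyhedral differential inclusion. The multiplier is taken to be absolutely continuous, as the original proof tacitly requires. Following the classical method for first order problems, we differentiate one scalar function once. The multiplier and the derivative of the adjoint arc are never differentiated separately, so the proof also gives a version in which both may jump. The necessary and sufficient conditions for the discrete problem are derived from Farkas' lemma, without a nontriviality clause that fails in general.

**Key words:** *polyhedral, differential inclusion, Euler-Lagrange, transversality, sufficient conditions*

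**Mathematics Subject Classification:** *49K21, 49J52, 90C05*

## 1 Introduction

Let $P_0,P_1,Q$ be $m\times n$ matrices, let $d\in\mathbb R^m$, and put
$$F(x,v_1)=\{v_2:\ P_0x+P_1v_1-Qv_2\le d\}.$$
Two problems governed by this mapping were posed by Mahmudov [6]. The discrete one is

$$(P_D)\qquad \begin{aligned}&\text{minimize}\ \sum_{t=2}^{T}g(x_t,t)\\ &\text{subject to}\ \ x_{t+2}\in F(x_t,x_{t+1}),\quad t=0,\dots,T-2,\end{aligned}$$

with $x_0,x_1$ prescribed. The continuous one, our main subject, is

$$(P_C)\qquad \begin{aligned}&\text{minimize}\ J(x)=\int_0^1g(x(t),t)\,dt+\varphi_0(x(1))\\ &\text{subject to}\ \ x''(t)\in F(x(t),x'(t))\ \text{ a.e.},\quad x(0)=\alpha_0,\quad x'(0)=\alpha_1 .\end{aligned}$$

For a feasible trajectory of $(P_C)$, both $x$ and $x'$ are absolutely continuous. The functions $g(\cdot,t)$ and $\varphi_0$ are real valued, and $g(x(\cdot),\cdot)$ is assumed integrable for feasible $x$, so that $J$ is defined. A star on a matrix denotes transposition. The inclusion $u\in\partial f(z_0)$ means that $f(z)-f(z_0)\ge\langle u,z-z_0\rangle$ for all $z$. With the notation
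$$Lx=P_0x+P_1x'-Qx'',$$
the differential inclusion reads $Lx\le d$.

The main result of [6], Theorem 4.1, gives sufficient conditions for $(P_C)$ in terms of an adjoint arc $x^*$ and a multiplier $\lambda$. Its proof rearranges the subgradient inequality so as to isolate the derivative of a term containing $P_1$. It then evaluates the remaining second order terms by a Green formula, computed through $\lambda''$, and cancels the two resulting boundary terms against the transversality condition.

In [7] a polyhedral Mayer problem is treated through a theorem for convex inclusions of any order. That proof uses locally adjoint mappings and the Hamiltonian, and again handles the highest order terms by a separate Green formula. In [8] the polyhedral conditions are recovered from a theorem on nonlinear differential inequalities. Higher order problems, delays and duality are studied in [1–3].

Our proof takes
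$$p=x^{*\prime}+P_1^*\lambda$$
as an adjoint variable on the whole interval. This combination already occurs at $t=1$ in the transversality condition of [6], and has a counterpart in [7]. In terms of $p$ the Euler-Lagrange inclusion is of first order, and the theorem follows from the product rule applied to $\langle p,y\rangle-\langle x^*,y'\rangle$, where $y$ is the difference of two trajectories. The Green formula, the cancellation of boundary terms and the locally adjoint mappings all become unnecessary.

The device itself is not ours. Differentiating the pairing of a costate with a difference of states underlies the sufficiency theorems of Mangasarian [9], Rockafellar [10] and Leitmann and Stalford [5]. Up to sign, $(p,-x^*)$ is the costate of the state $(x,x')$. Our contribution is to apply the device directly to the conditions of [6], without invoking any of those theorems or transforming the problem.

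Section 2 treats $(P_D)$ by the standard Lagrangian argument of linear programming (compare [11, §28]). Section 3 proves the main theorem and uses nothing from Section 2.

## 2 Optimality Conditions for Second Order Polyhedral Discrete Inclusions

We use Farkas' lemma [4] in the following form: if finitely many inequalities $\langle b_j,\zeta\rangle\le0$ together imply $\langle b,\zeta\rangle\le 0$, then $b$ is a nonnegative combination of the $b_j$.

**Theorem 2.1.** Let each $g(\cdot,t)$ be polyhedral, that is, a maximum of finitely many affine functions. A feasible trajectory $\{\tilde x_t\}$ is optimal in $(P_D)$ if and only if there are vectors $\lambda_0,\dots,\lambda_{T-2}\ge0$ such that, with $\lambda_{T-1}=\lambda_T=0$ and $x_t^*=Q^*\lambda_{t-2}$,
$$x_t^*-P_0^*\lambda_t-P_1^*\lambda_{t-1}\in\partial g(\tilde x_t,t),\qquad t=2,\dots,T,\tag{2.1}$$
$$\langle P_0\tilde x_t+P_1\tilde x_{t+1}-Q\tilde x_{t+2}-d,\lambda_t\rangle=0,\qquad t=0,\dots,T-2.\tag{2.2}$$

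*Proof.* Put $w=(x_2,\dots,x_T)$, and write the cost as $f(w)$ and the constraints as $Aw\le D$. For $\lambda=(\lambda_0,\dots,\lambda_{T-2})\ge0$ the Lagrangian $\Lambda(w)=f(w)+\langle\lambda,Aw-D\rangle$ differs by a constant from
$$\sum_{t=2}^T\big[g(x_t,t)-\langle x_t^*-P_0^*\lambda_t-P_1^*\lambda_{t-1},x_t\rangle\big].$$
Thus (2.1) says that $\tilde w$ minimizes $\Lambda$ over all $w$, and (2.2) says that $\Lambda(\tilde w)=f(\tilde w)$. If both hold, then $f(w)\ge\Lambda(w)\ge f(\tilde w)$ for every feasible $w$.

Conversely, let $\tilde w$ be optimal. Write $f$ as a maximum of finitely many affine functions. Let $a_k$ be the gradients of those attaining the maximum at $\tilde w$, and let $A_i$ be the rows of $A$ active at $\tilde w$. The inequalities $\langle a_k,z\rangle\le r$ and $A_iz\le0$ imply $r\ge0$, since otherwise $\tilde w+\varepsilon z$ would be feasible and cheaper for small $\varepsilon>0$. Farkas' lemma gives $\mu_k\ge0$ and $\lambda\ge0$, with $\lambda$ zero on the inactive rows, such that $\sum\mu_k=1$ and $\sum\mu_ka_k=-A^*\lambda$. Hence (2.2) holds. Moreover,
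$$f(w)-f(\tilde w)\ge\Big\langle\sum\mu_ka_k,\,w-\tilde w\Big\rangle=-\langle\lambda,A(w-\tilde w)\rangle$$
for all $w$, so $\tilde w$ minimizes $\Lambda$. □

**Remark 2.2.** For $g(\cdot,T)=0$ these are the conditions of [6, Theorem 2.2]. The cases $t=T-1,T$ of (2.1) are its transversality conditions, and its relations for $t=0,1$ merely define $x_0^*,x_1^*$. That theorem also asserts that the $x_t^*$ are not all zero. This clause must be dropped: if $g=0$ and no constraint is active, the trajectory is optimal, but all $\lambda_t$ and $x_t^*$ vanish.

## 3 Sufficient Conditions for Second Order Polyhedral Differential Inclusions

The following is Theorem 4.1 of [6]. We omit its assumptions that $g(\cdot,t)$ and $\varphi_0$ are polyhedral and that the trajectory is interior to $\operatorname{dom}F$, since they are not needed.

**Theorem 3.1.** Let $\tilde x$ be feasible in $(P_C)$. Suppose that $x^*$, $x^{*\prime}$ and $\lambda$ are absolutely continuous on $[0,1]$ and satisfy

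(a) $x^{*\prime\prime}\in P_0^*\lambda-P_1^*\lambda'+\partial g(\tilde x(t),t)$, $\ x^*=Q^*\lambda$, $\ \lambda\ge0$ a.e.;

(b) $-x^{*\prime}(1)-P_1^*\lambda(1)\in\partial\varphi_0(\tilde x(1))$, $\ x^*(1)=0$;

(c) $\langle L\tilde x-d,\lambda\rangle=0$ a.e.

Then $\tilde x$ is optimal.

*Proof.* The function $p=x^{*\prime}+P_1^*\lambda$ is absolutely continuous, and (a), (b) give
$$p'-P_0^*\lambda\in\partial g(\tilde x(t),t)\ \text{ a.e.},\qquad -p(1)\in\partial\varphi_0(\tilde x(1)).\tag{3.1}$$
Let $x$ be feasible, and put $y=x-\tilde x$ and $W=\langle p,y\rangle-\langle x^*,y'\rangle$. Then $W$ is absolutely continuous and $W(0)=0$. By (c), $\langle\lambda,Ly\rangle=\langle\lambda,Lx-d\rangle\le0$ a.e. Therefore, almost everywhere,
$$\begin{aligned}W'&=\langle p',y\rangle+\langle P_1^*\lambda,y'\rangle-\langle Q^*\lambda,y''\rangle\\ &=\langle p'-P_0^*\lambda,y\rangle+\langle\lambda,Ly\rangle\ \le\ g(x(t),t)-g(\tilde x(t),t).\end{aligned}$$
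Integrating, and using $x^*(1)=0$ and (3.1), we obtain
$$\int_0^1\big[g(x(t),t)-g(\tilde x(t),t)\big]dt\ \ge\ W(1)=\langle p(1),y(1)\rangle\ \ge\ \varphi_0(\tilde x(1))-\varphi_0(x(1)).$$
This says that $J(x)\ge J(\tilde x)$. □

The regularity of $x^{*\prime}$ and $\lambda$ was used only to obtain $p$ and (3.1). The rest of the proof therefore establishes the following.

**Corollary 3.2.** A feasible $\tilde x$ is optimal in $(P_C)$ if there are absolutely continuous functions $x^*,p$ and a function $\lambda\ge0$ such that $x^*=Q^*\lambda$ and $p=x^{*\prime}+P_1^*\lambda$ a.e., $x^*(1)=0$, and (3.1) and (c) hold.

**Example 3.3.** The corollary applies to strictly more problems than the theorem. Minimize $x(1)$ subject to $x''\ge1$, $x''\ge2x'$ and $x(0)=x'(0)=0$. Here $P_0=0$, $P_1=(0,2)^*$, $Q=(1,1)^*$ and $d=(-1,0)^*$. Take $p=-1$ and
$$\begin{array}{llll}\tilde x'=t,& x^*=\tfrac e2-t,&\lambda=(x^*,0)&\text{for } t\le\tfrac12,\\[2pt] \tilde x'=\tfrac12e^{2t-1},& x^*=\tfrac12(e^{2-2t}-1),&\lambda=(0,x^*)&\text{for } t>\tfrac12.\end{array}$$
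The hypotheses of Corollary 3.2 hold, so $\tilde x$ is optimal.

No pair $x^*,\lambda$ satisfies the hypotheses of Theorem 3.1 for this trajectory. Indeed, (c) forces $\lambda_2=0$ for $t<\frac12$ and $\lambda_1=0$ for $t>\frac12$, so continuity gives $x^*(\frac12)=0$. But (a) and (b) give $x^{*\prime}+2x^*=-1$ on $(\frac12,1)$ with $x^*(1)=0$, whence $x^*(\frac12)=\frac12(e-1)$.

**Remark 3.4.** The statement in [6] assumes that $x^*$ and $x^{*\prime}$ are absolutely continuous, but names no class for $\lambda$. Its proof differentiates $\lambda$ twice and integrates the derivatives, so our assumption on $\lambda$ is no additional restriction.

Differentiability of $\lambda$ almost everywhere would not suffice. Minimize $x(1)-4\int_0^1x\,dt$ subject to $x''\ge0$, $x''\ge x'$ and $x(0)=x'(0)=0$. Put $t_k=1-(3/4)^k$ for $k\ge0$, and take
$$x^*=1-t,\qquad \lambda_2=4(t_{k+1}-t)\ \text{ on }[t_k,t_{k+1}),\qquad \lambda_2(1)=0,\qquad \lambda_1=x^*-\lambda_2 .$$
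Then (a)–(c) hold for $\tilde x=0$, although the feasible trajectory $x=t^2$ has cost $-1/3$.

**Remark 3.5.** The proof also covers the terminal cost $\varphi_0(x(1),x'(1))$ considered in [6, Remark 4.2]. Replace (b) by
$$(-p(1),x^*(1))\in\partial\varphi_0(\tilde x(1),\tilde x'(1)).$$
This gives $W(1)\ge\varphi_0(\tilde x(1),\tilde x'(1))-\varphi_0(x(1),x'(1))$ directly, and nothing else changes.
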